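# One Setup Delay Makes Optimal Multi-Armed Bandit Policies Arbitrary and Provably Intractable

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Asawa–Teneketzis index for bandits with setup delays can be computed quickly, and it is reported to give a partial characterization of optimal policies. We ask how much it actually determines, and in particular whether a delay on one project can upset the Gittins ranking of other projects that have no delay. We first show that the characterization by index-attaining stopping times, announced in 1996, fails for two projects with a common delay or a common setup cost. We then prove a universality theorem. A single three-state project with a one-period setup delay can force the optimal choices among the remaining, penalty-free projects to be exactly the winning moves of any prescribed scheduling game with pairwise blocking. Thus, any rule for choosing between two penalty-free projects can be uniquely optimal, under any ranking of their Gittins indices. It also follows that the bandit problem with setup penalties is EXPTIME-complete, for every fixed discount factor and every fixed nonzero penalty, even when only one project is penalized. Hence no polynomial-time algorithm finds an optimal action, independently of any complexity conjecture.

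**Keywords:** multi-armed bandits; setup delays; setup costs; index policies; computational complexity

## 1. Introduction

### 1.1. Background

In the classic multi-armed bandit problem, one of several Markovian projects is engaged in each period while the others stay frozen. Expected discounted reward is maximized by engaging a project of largest *Gittins index* [1,2]. The choice between two projects can therefore be made without looking at a third, and an optimal action can be found in polynomial time.

The *multi-armed bandit problem with switching penalties* (MABPSP) adds a setup cost or a setup delay whenever a project is taken up. Banks and Sundaram [3] showed that index policies are then no longer optimal in general. See [4] for a survey.

### 1.2. The Asawa–Teneketzis Index and Optimal Policies

Asawa and Teneketzis [5] attached to each project state a continuation index and a switching index, jointly called the *AT index*. Their structural claim is that an optimal policy needs to make decisions only at stopping times attaining the appropriate one of these indices. This is the sense in which the index is said to characterize optimal policies in part [6,7].

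Niño-Mora gave fast algorithms for the AT index under setup costs [6] and setup delays [7]. The model in [7] lets each project have its own penalties, and the experiments there find the index policy close to optimal.

### 1.3. Known Complexity Results

The intractability of the MABPSP is commonly supported by noting that it is a restless bandit problem, a class that Papadimitriou and Tsitsiklis [8] proved PSPACE-hard. That does not give a lower bound for the special case. Guha and Munagala [9] study budgeted variants with metric switching costs, which are Max-SNP-hard. Li and Liu [10] give constant-factor approximations for an undiscounted variant.

The MABPSP can also be viewed as a bandit superprocess [11]. Another such model, Pandora's box with optional inspection, is NP-hard [12]; see [13] for recent work. Completeness for exponential time is known for models whose components act on one another, such as queueing networks [8] and propositional planning [14]. We know of no published result of that kind for the MABPSP.

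### 1.4. Motivation and Goals

Call a project *free* if it has no setup penalty. Within the model of [7], the smallest departure from the classic problem is to penalize one project and leave all others free. One might expect that the only new difficulty is when to visit the penalized project, with the free ones still served in Gittins order, as they are under the AT index policy.

Our first goal is to test the stopping-time characterization. The second is to find what structure survives among the free projects. The third is to determine the complexity of acting optimally.

### 1.5. Contributions

On the first goal, Proposition 1 gives a counterexample with five project states in total. The index algorithms of [6,7] do not rely on the characterization and are unaffected.

On the second goal, Theorem 1 shows that one penalized project with three states can impose an arbitrary system of pairwise blocking rules on the free projects. Corollary 1 shows that this can happen under any ranking of their indices.

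On the third goal, Theorem 2 shows that the problem is EXPTIME-complete with one penalized project, whereas it is polynomially solvable with none.

We borrow three ideas. The product formula for the value of a classic bandit goes back to Whittle [11], and the running minimum of the index is Weber's prevailing charge [2]. The encoding of alternating computations as Boolean games follows [15,16].

### 1.6. Structure of the Paper and Notation

Section 2 states the model, and Section 3 gives the counterexample. Section 4 proves the universality theorem. Sections 5 and 6 apply it to index rankings and to complexity, and Section 7 concludes. Table 1 lists the main notation.

**Table 1.** Main notation.

| Symbol | Meaning |
|---|---|
| $\beta$ | discount factor |
| $c,\ \phi,\ \sigma$ | setup cost, delay transform, normalized penalty |
| $V^*,\ W$ | optimal value and its normalization |
| $P_m$ | expectation over one transition of project $m$ |
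| $\mathcal S,\ \mathcal W$ | configurations and winning configurations of a game |
| $n_m(s)$ | number of vertices blocking move $m$ at $s$ |
| $J$ | shortfall metric of the free projects |
| $\Psi$ | normalized value of setting up the penalized project |

## 2. The MABPSP Model and the AT Index

We use the model of [7] with state-independent setup penalties and no setdown penalties. Exactly one project is selected at each decision time. When engaged in state $i$ of its finite state space, project $m$ earns $R_m(i)\geqslant 0$ and makes a Markov transition. Rewards are discounted by $\beta\in(0,1)$.

The *incumbent* $m^-$ is the project engaged last; initially there is none. Selecting $m\neq m^-$ incurs a cost $c_m\geqslant0$ and a delay $\xi_m$, after which $m$ is engaged for one period. Put $\phi_m\triangleq\mathbb E[\beta^{\xi_m}]$. A free project has $(c_m,\phi_m)=(0,1)$.

Let $s$ be the vector of project states and $V^*(m^-,s)$ the optimal value. It is convenient to use

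$$W\triangleq(1-\beta)V^*-1,\qquad \sigma_m\triangleq1-\phi_m+(1-\beta)c_m .$$

The dynamic programming (DP) equations then read

$$W(m^-,s)=\max_m\begin{cases}w_m(s),&m=m^-,\\ -\sigma_m+\phi_m w_m(s),&m\ne m^-,\end{cases}\tag{1}$$

where

$$w_m(s)\triangleq(1-\beta)\big(R_m(s_m)-1\big)+\beta\,\big(P_mW(m,\cdot)\big)(s).$$

By contraction, (1) has a unique solution on any set of joint states that cannot be left. An action is *optimal* if it attains the maximum.

Dropping the project label, the AT switching index of state $i$ is

$$\max_{\tau\geqslant1}\ \frac{-c+\phi\,\mathbb E_i\big[\sum_{t<\tau}\beta^tR(X_t)\big]}{\frac{1-\phi}{1-\beta}+\phi\,\mathbb E_i\big[\sum_{t<\tau}\beta^t\big]},\tag{2}$$

where $\tau$ ranges over stopping times, possibly infinite. The continuation index is the Gittins index, which is (2) with $(c,\phi)=(0,1)$.

## 3. Must a Project Be Kept until Its Index Is Attained?

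The characterization announced in [5] entails the following property.

> **(P)** Some optimal policy, after selecting its first project, keeps engaging it at least until a stopping time that attains that project's switching index or its Gittins index.

Take $\beta=0.95$ and two projects, both starting in a state called *new*.

- Project 1 earns 9 when new. It then becomes *good* with probability $1/5$ and *bad* otherwise. These states are absorbing and earn 10 and 0, respectively.
- Project 2 earns 31 when new. It then becomes *old*, an absorbing state that earns 6.

**Proposition 1.** *Property (P) fails in this instance if both projects have a one-period setup delay and no setup cost. It also fails if both have setup cost 10 and no delay.*

**Proof.** Each index $\lambda$ of project 1 in state new lies strictly between 0 and 10. A stopping time attains $\lambda$ exactly when it maximizes the numerator of (2) minus $\lambda$ times the denominator. Hence the only such time, for either index, stops at once in bad and never stops in good.

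When the incumbent is in an absorbing state, $V^*$ is the larger of the values of staying forever and of switching now. This gives Table 2, whose rows can be checked in order.

**Table 2.** Exact values in the counterexample.

| Incumbent; project states | Staying forever | $V^*$ with delays | $V^*$ with costs |
|---|---|---|---|
| 1; good, old | 200 | 200 | 200 |
| 2; bad, old | 120 | 120 | 120 |
| 2; good, old | 120 | 190 | 190 |
| 1; bad, old | 0 | 114 | 110 |
| 1; good, new | 200 | 200.925 | 201.5 |
| 1; bad, new | 0 | 137.75 | 135 |
| 2; new, old | 120 | 126.958 | 120.6 |

With delays, starting with project 1 or with project 2 yields, respectively,

$$0.95\big(9+0.95(0.2\cdot200.925+0.8\cdot137.75)\big)>144.27,$$

$$0.95(31+0.95\cdot126.958)<144.03 .$$

With costs, the two values are $139.885$ and $135.57$. In both cases, every optimal policy starts with project 1. By the fifth row, it leaves that project as soon as it becomes good. This contradicts (P). □

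Project 1 is tried first because its outcome tells whether to remain at project 2 later. The next section exploits this effect: a setup penalty makes information about *other* projects valuable.

## 4. Realizing Arbitrary Schedules with One Penalized Project

From now on, fix rational numbers $\beta\in(0,1)$, $c\geqslant0$ and $\phi\in(0,1]$ such that $\sigma\triangleq1-\phi+(1-\beta)c>0$. A one-period delay corresponds to $(c,\phi)=(0,\beta)$.

### 4.1. Blocking Games and the Main Result

A *blocking game* consists of:

- $M\geqslant2$ directed graphs on disjoint finite vertex sets $S_1,\dots,S_M$, in which every vertex has a successor;
- a set $B=\{(i_1,j_1),\dots,(i_r,j_r)\}$ of $r\geqslant1$ ordered pairs of vertices from different graphs.

If $(i,j)\in B$, we say that $j$ *blocks* $i$. A *configuration* is an element $s$ of $\mathcal S\triangleq S_1\times\dots\times S_M$. Put

$$n_m(s)\triangleq\big|\{k:(s_m,s_k)\in B\}\big| .$$

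Move $m$ is *legal* at $s$ if $n_m(s)=0$. In each round a scheduler picks a legal move $m$, and an adversary replaces $s_m$ by one of its successors.

Let $\mathcal W$ be the set of configurations from which the scheduler can ensure that play lasts forever. A legal move is *safe* if all its outcomes lie in $\mathcal W$.

**Theorem 1.** *Given a blocking game, one can construct in polynomial time an MABPSP instance with positive rewards and the following projects:*

- *project $0$, which has three states and setup penalty $(c,\phi)$;*
- *free projects $1,\dots,M$, where the state space of project $m$ contains $S_m$.*

*Identify $s\in\mathcal S$ with the joint state in which the free projects are at $s$ and project $0$ is in its initial state and not set up. Then:*

(a) *Every $i\in S_m$ has Gittins index $1$. When engaged at $i$, project $m$ moves with probability $1/3$ to a uniformly chosen successor of $i$, and otherwise leaves $S_m$ forever.*

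(b) *At every $s\in\mathcal W$, the optimal actions are exactly the safe moves.*

(c) *For every $s\in\mathcal S$, one can compute in polynomial time a rational $v(s)$ such that $V^*(s)\leqslant v(s)$, with equality if and only if $s\in\mathcal W$.*

The idea is as follows. On their own, the free projects will form a classic bandit in which all moves of the game are tied. Project 0 will be worth setting up just once, when some free project reaches a favorable *probe* state. The value of that setup depends on the value of the classic bandit, which we tune so that it records whether the last move was blocked.

### 4.2. The Free Projects

Put $L\triangleq2r$ and $g_\ell\triangleq1-\ell/(L+1)$ for $0\leqslant\ell\leqslant L+1$. Define

$$\alpha\triangleq\frac{\min(\sigma,1)}2,\qquad \eta\triangleq\frac{(1-\beta)(\beta/3)^M}{8(L+1)},\qquad b\triangleq\frac{\beta(1+\eta)}{3-\beta},\qquad \delta\triangleq\frac1{4(L+1)^M}.$$

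Let $\Delta_0\triangleq\alpha$ and $\Delta_\ell\triangleq\alpha\delta g_\ell^{1-M}$ for $1\leqslant\ell\leqslant L$, and put $z_\ell\triangleq\Delta_0+\dots+\Delta_\ell$. Since $g_\ell\geqslant1/(L+1)$ for $\ell\leqslant L$, we have

$$\eta<\min(\beta,\tfrac1{24}),\qquad \tfrac\beta3\leqslant b\leqslant\tfrac23,\qquad \alpha\leqslant z_\ell\leqslant\tfrac54\alpha<\min(\sigma,1).\tag{3}$$

Two objects encode $B$. The first records which vertices block. For each vertex $j$, let $f(j,0)=f(j,L+1)=0$ and

$$f(j,2h-1)\triangleq1_{\{j=j_h\}},\qquad f(j,2h)\triangleq-1_{\{j=j_h\}},\qquad 1\leqslant h\leqslant r .$$

The second records which vertices are blocked. For each vertex $i$, define a distribution $\rho_i$ on $\{0,\dots,L\}$ by drawing $h$ uniformly from $\{1,\dots,r\}$. If $i=i_h$, output $2h-1$. Otherwise, output $2h-2$ or $2h$ with equal probabilities. Then

$$\sum_\ell\ell\,\rho_i(\ell)=r,\qquad \rho_i(2h-1)=\frac1r1_{\{i=i_h\}} .\tag{4}$$

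Write $\bar\rho_i(\ell)\triangleq\sum_{k\geqslant\ell}\rho_i(k)$, and let a hat denote the average over the successors of a vertex. For $0\leqslant\ell\leqslant L+1$, define

$$\bar\mu_i(\ell)\triangleq(1+\eta)g_\ell\left(1+\eta\,\frac{3f(i,\ell)-\beta\hat f(i,\ell)}{3-\beta}\right)-\eta\bar\rho_i(\ell).\tag{5}$$

**Lemma 1.** *The numbers $\mu_i(\ell)\triangleq\bar\mu_i(\ell)-\bar\mu_i(\ell+1)$, for $0\leqslant\ell\leqslant L$, form a probability distribution.*

**Proof.** We have $\bar\mu_i(0)=1$ and $\bar\mu_i(L+1)=0$. Since $(3+\beta)/(3-\beta)\leqslant2$,

$$|\bar\mu_i(\ell)-g_\ell|\leqslant\eta+2\eta(1+\eta)\leqslant4\eta .$$

Nonnegativity follows from $g_\ell-g_{\ell+1}=1/(L+1)\geqslant8\eta$. □

Free project $m$ has three kinds of states.

- A *core state* $i\in S_m$ earns 1. With probability $1/3$ each, it moves to a uniformly chosen successor of $i$, to the probe state $i^*$, or to a level drawn from $\mu_i$.
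- A *probe state* $i^*$, one for each $i\in S_m$, earns 1. With probability $\kappa\triangleq\eta(1-\beta)/(\beta(1-\eta))$, it moves to a level drawn from $\rho_i$. Otherwise it stays put.
- A *level* $\ell\in\{0,\dots,L\}$ is absorbing and earns $1-z_\ell$.

By (3), $0<\kappa<1$ and all rewards are positive.

### 4.3. Shortfall Metric Analysis

Run the free projects' chains independently from an arbitrary state vector $s$. Let $T_m$ be the absorption time of chain $m$ and $Z_m$ its final level. Define the *shortfall metric*

$$J(s)\triangleq\mathbb E_s\Big[\beta^{T_1+\dots+T_M}\min_m z_{Z_m}\Big].$$

Conditioning on one transition of chain $m$ gives

$$\beta P_mJ(s)=J(s)\quad\text{whenever project }m\text{ is not absorbed}.\tag{6}$$

For a single chain started at $x$, put $G(x,\ell)\triangleq\mathbb E_x[\beta^T1_{\{Z\geqslant\ell\}}]$. By independence,

$$J(s)=\sum_{\ell=0}^L\Delta_\ell\prod_{m=1}^MG(s_m,\ell).\tag{7}$$

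**Lemma 2.**

(a) *For each vertex $i$, $G(i^*,\ell)=\eta\bar\rho_i(\ell)$ and $G(i,\ell)=b\,g_\ell\big(1+\eta f(i,\ell)\big)$.*

(b) *If $s$ has $u$ core states and $u'$ probe states, then $\alpha b^u\eta^{u'}\leqslant J(s)\leqslant\frac54\alpha b^u\eta^{u'}$.*

(c) *If $s\in\mathcal S$ and $s^{m*}$ is obtained by replacing $s_m$ with its probe state, then*

$$J(s^{m*})=\alpha\eta b^{M-1}\Big(1+\delta r+\frac{\delta\eta}r\,n_m(s)\Big).$$

**Proof.** (a) From a probe state, $T$ and $Z$ are independent, and $\mathbb E[\beta^T]=\beta\kappa/(1-\beta+\beta\kappa)=\eta$. On core states, $G$ is therefore the unique solution of

$$G(i,\ell)=\tfrac\beta3\big(\hat G(i,\ell)+\eta\bar\rho_i(\ell)+\bar\mu_i(\ell)\big).$$

Substitute the stated formula and (5), using $1+\eta=b(3-\beta)/\beta$. The right-hand side becomes

$$\tfrac13\,b\,g_\ell\Big(\beta(1+\eta\hat f)+(3-\beta)+\eta(3f-\beta\hat f)\Big)=b\,g_\ell(1+\eta f),$$

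as required.

(b) Part (a) with $\ell=0$ gives $\mathbb E_s[\beta^{T_1+\dots+T_M}]=b^u\eta^{u'}$. Now use (3).

(c) Let $i=s_m$. For each $\ell$, at most one vertex $j$ has $f(j,\ell)\neq0$. Hence

$$\prod_{k\ne m}\big(1+\eta f(s_k,\ell)\big)=1+\eta\sum_{k\ne m}f(s_k,\ell).$$

The powers of $g_\ell$ in (7) cancel, leaving

$$J(s^{m*})=\alpha\eta b^{M-1}\Big(1+\delta\sum_{\ell=1}^L\bar\rho_i(\ell)\Big(1+\eta\sum_{k\ne m}f(s_k,\ell)\Big)\Big).$$

By (4), $\sum_{\ell\geqslant1}\bar\rho_i(\ell)=r$ and

$$\sum_{\ell\geqslant1}\bar\rho_i(\ell)f(j,\ell)=\sum_{h:\,j_h=j}\rho_i(2h-1)=\frac1r1_{\{(i,j)\in B\}} .$$

The result follows. □

### 4.4. The Penalized Project

Put

$$\theta\triangleq\phi\beta/2,\qquad t_1\triangleq\alpha(\beta/3)^M,\qquad t_2\triangleq\tfrac32\alpha\eta b^{M-1}.$$

By (3) and the definition of $\eta$,

$$t_2\leqslant\alpha\eta b^{M-2}\leqslant\alpha\eta\leqslant\frac{(1-\beta)t_1}{24},\qquad t_1\leqslant\alpha b^M .\tag{8}$$

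Project 0 starts in state $o$ and, when engaged, moves with equal probabilities to one of two absorbing states $e_1,e_2$. Its rewards are

$$R_0(o)\triangleq1+\frac{\sigma+\theta(t_1+t_2)}{\phi(1-\beta)},\qquad R_0(e_k)\triangleq1-t_k .$$

This completes the instance. All its data are rationals of polynomial length, computable in polynomial time.

**Lemma 3.** *If project 0 is at $o$ and the free projects are at $s$, the normalized value of setting up project 0 and continuing optimally is*

$$\Psi(s)\triangleq\theta\big(t_1-J(s)\big)^++\theta\big(t_2-J(s)\big)^+ .$$

**Proof.** Suppose first that project 0 is at $e_k$. We claim that $W=-\min(t_k,J(s))$ if it is the incumbent, and $W=-J(s)$ otherwise. It suffices to verify (1).

Engaging a free project that is not absorbed gives $-J(s)$, by (6). Engaging one absorbed at level $\ell$ gives $-(1-\beta)z_\ell-\beta J(s)$. This is at most $-J(s)$ because $J(s)\leqslant z_\ell$, with equality if all free projects are absorbed and $\ell$ is their lowest level. Thus the best free project always gives $-J(s)$.

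If project 0 is not the incumbent, selecting it gives at most $-\sigma<-J(s)$. If it is the incumbent, selecting it gives $-(1-\beta)t_k-\beta\min(t_k,J(s))$. This equals $-t_k$ when $t_k\leqslant J(s)$, and is at most $-J(s)$ otherwise. The claim follows.

Setting up project 0 at $o$ therefore gives

$$-\sigma+\phi(1-\beta)\big(R_0(o)-1\big)-\theta\sum_{k=1}^2\min\big(t_k,J(s)\big)=\Psi(s).\qquad\square$$

### 4.5. Proving Theorem 1

While project 0 is at $o$ and not set up, the identity of the incumbent is irrelevant, so we write $W(s)$. By Lemma 3, (1) becomes

$$W(s)=\max\Big\{\Psi(s),\ \max_{1\leqslant m\leqslant M}Q_mW(s)\Big\}.\tag{9}$$

Here $Q_mW(s)\triangleq\beta P_mW(s)$ if project $m$ is not absorbed, and $Q_mW(s)\triangleq-(1-\beta)z_\ell+\beta W(s)$ if it is absorbed at level $\ell$.

Partition the state vectors into three classes:

- $\mathcal S$, where all states are core states;
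- $\mathcal P$, where at least one state is a probe state;
- $\mathcal D$, where there is no probe state and some project is absorbed.

The set $\mathcal P\cup\mathcal D$ cannot be left. Lemma 2(b) and (8) give

$$J\leqslant\tfrac54\alpha\eta<t_1\ \text{ on }\mathcal P,\qquad J\geqslant t_1\ \text{ and }\ \Psi=0\ \text{ on }\mathcal S\cup\mathcal D .\tag{10}$$

The next result shows that the value of waiting for the first term of $\Psi$ does not depend on the order of play.

**Lemma 4.** *There is a function $A$, computable at any given state vector in polynomial time, such that:*

(a) *$A=t_1-J$ on $\mathcal P$, and $A=0$ when all free projects are absorbed;*

(b) *$\beta P_mA(s)=A(s)$ if $s\notin\mathcal P$ and $s_m$ is a core state;*

(c) *$0\leqslant A\leqslant t_1$ everywhere, and $A>0$ on $\mathcal S$.*

**Proof.** Define $J^\circ$ as $J$, but with the expectation restricted to the event that no chain ever occupies a probe state. Then $J^\circ=0$ on $\mathcal P$, and $J^\circ=J$ when all projects are absorbed.

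Define $q_0\triangleq0$ and, for $u\geqslant1$, let $q_u$ solve $q_u=\frac\beta3(q_u+1+q_{u-1})$. Let $q(s)\triangleq1$ on $\mathcal P$. Elsewhere let $q(s)\triangleq q_u$, where $u$ counts the core states of $s$. Put

$$A\triangleq t_1q-J+J^\circ .$$

Part (a) is immediate. Each of $q$, $J$ and $J^\circ$ satisfies the identity in (b), by the recursion for $q_u$ or by conditioning on one transition.

For (c), engage projects in core states until the first time $\tau$ at which a probe state appears or all projects are absorbed. By (b), $A(s)=\mathbb E[\beta^\tau A(s(\tau))]$. The terminal values lie in $[0,t_1]$. They are positive on $\mathcal P$, which is reached from $\mathcal S$ with positive probability.

Finally, $J^\circ$ has the form (7), with core-state factors solving the linear systems $G^\circ(i,\ell)=\frac\beta3\big(\hat G^\circ(i,\ell)+\bar\mu_i(\ell)\big)$. Hence $A(s)$ is computable in polynomial time. □

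Let

$$K\triangleq\frac{\beta}{3-\beta}\Big(t_2-\alpha\eta b^{M-1}(1+\delta r)\Big),\qquad \gamma\triangleq\frac{\theta\beta\alpha\delta\eta^2b^{M-1}}{3r}>0 .$$

Since $\delta r\leqslant1/4$, we have $0<K<t_2$. Our candidate value function is

$$\Phi\triangleq\begin{cases}\Psi&\text{on }\mathcal P,\\ \theta A&\text{on }\mathcal D,\\ \theta(A+K)&\text{on }\mathcal S.\end{cases}$$

Note that $0\leqslant\Phi\leqslant\theta(t_1+t_2)$, and that $\Phi=\theta A+\theta(t_2-J)^+$ on $\mathcal P$.

**Lemma 5.**

(a) *$W=\Phi$ on $\mathcal P\cup\mathcal D$.*

(b) *$Q_m\Phi(s)=\Phi(s)-\gamma\,n_m(s)$ for all $s\in\mathcal S$ and $1\leqslant m\leqslant M$.*

**Proof.** (a) We check that $\Phi$ solves (9) on $\mathcal P\cup\mathcal D$. For $s\in\mathcal P$, (8) and (10) give, for every $m$,

$$\Phi(s)=\Psi(s)\geqslant\theta\big(t_1-\tfrac54\alpha\eta\big)>\beta\theta(t_1+t_2)\geqslant Q_m\Phi(s).$$

Now let $s\in\mathcal D$, so that $\Psi(s)=0\leqslant\Phi(s)$. Engaging an absorbed project gives less than $\Phi(s)$. If all projects are absorbed, then $\Phi(s)=0=\Psi(s)$, and (9) holds.

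Otherwise, consider any $m$ with $s_m$ a core state. Each outcome of engaging $m$ either lies in $\mathcal D$, or has one probe state and at most $M-2$ core states. In the latter case $J\geqslant\alpha\eta b^{M-2}\geqslant t_2$. Thus $\Phi=\theta A$ at every outcome, and Lemma 4(b) gives $Q_m\Phi(s)=\Phi(s)$.

(b) Engaging $m$ leads, with probability $1/3$ each, to $\mathcal S$, to $s^{m*}$, or to $\mathcal D$. By Lemma 2(b), $J(s^{m*})<t_2$. Lemma 4(b) therefore gives

$$Q_m\Phi(s)=\theta A(s)+\frac{\theta\beta}3\Big(K+t_2-J(s^{m*})\Big).$$

By Lemma 2(c) and the definitions of $K$ and $\gamma$, this equals $\theta A(s)+\theta K-\gamma n_m(s)$. □

**Proof of Theorem 1.** Part (a) holds by construction, since core states earn the largest reward of their project.

For the other parts, put $d\triangleq\Phi-W$ on $\mathcal S$. Let $\hat d_m(s)$ be the average of $d$ over the outcomes of move $m$ in the game. Subtracting (9) from $\Phi(s)$, and using (10) and Lemma 5, gives

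$$d(s)=\min\Big\{\Phi(s),\ \min_m\Big(\gamma\,n_m(s)+\tfrac\beta3\,\hat d_m(s)\Big)\Big\}.\tag{11}$$

The optimal actions are those attaining this minimum. The first term corresponds to project 0 and is strictly positive. The right-hand side is a contraction in $d$ that preserves nonnegativity, so $d\geqslant0$.

If $d(s)=0$, then (11) supplies a legal move all of whose outcomes have $d=0$. Repeating such moves continues play forever, so $s\in\mathcal W$.

Conversely, every $s\in\mathcal W$ has a safe move. If $\mathcal W$ is nonempty, (11) therefore gives $\max_{\mathcal W}d\leqslant\frac\beta3\max_{\mathcal W}d$. Hence $d$ vanishes exactly on $\mathcal W$.

At $s\in\mathcal W$, the terms in (11) that equal zero are thus exactly those of the safe moves, which proves (b). Part (c) follows with $v(s)\triangleq(1+\Phi(s))/(1-\beta)$. □

## 5. What Do the Indices Say about the Free Projects?

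In Theorem 1 all core states have the same index. The next result shows that the phenomenon does not depend on those ties.

**Corollary 1.** *Take two directed graphs on $S_1$ and $S_2$ as in Section 4.1, any map $\pi:S_1\times S_2\to\{1,2\}$, and any strict ranking of $S_1\cup S_2$. There is an instance with two free projects and one three-state penalized project in which:*

(a) *the Gittins indices of the states in $S_1\cup S_2$ follow the given ranking;*

(b) *at each configuration $(i,j)$, the unique optimal action is $\pi(i,j)$.*

**Proof.** Let $i$ block $j$ if $\pi(i,j)=1$, and let $j$ block $i$ otherwise. Every configuration then has exactly one legal move, so all are winning, and Theorem 1 gives (b). Action values are continuous in the rewards, so (b) survives sufficiently small changes in them.

Choose numbers $\lambda(i)$ close to 1 on the core states, in the given order, and let $\lambda$ equal the reward on the other states. In each free project define

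$$F(i)\triangleq\mathbb E_i\Big[\sum_{t\geqslant0}\beta^t\min_{k\leqslant t}\lambda(X_k)\Big],\qquad R'\triangleq F-\beta PF,$$

where $P$ is its transition matrix. For any stopping time $\tau\geqslant1$,

$$\mathbb E_i\sum_{t<\tau}\beta^tR'(X_t)=F(i)-\mathbb E_i\big[\beta^\tau F(X_\tau)\big]\leqslant\mathbb E_i\sum_{t<\tau}\beta^t\min_{k\leqslant t}\lambda(X_k)\leqslant\lambda(i)\,\mathbb E_i\sum_{t<\tau}\beta^t .$$

The first inequality holds because restarting the running minimum at $\tau$ cannot lower it. Both are equalities when $\tau$ is the first time that $\lambda(X_t)<\lambda(i)$. Hence $\lambda$ is the Gittins index under rewards $R'$.

The original rewards $R$ are nonincreasing along trajectories, so $\lambda=R$ gives $R'=R$. By continuity, $R'$ can be made arbitrarily close to $R$. □

For example, let the two graphs be the two-cycles on $\{i,i'\}$ and $\{j,j'\}$. Prescribe that $i$ has priority over $j$, $j$ over $i'$, $i'$ over $j'$, and $j'$ over $i$. No index of any kind represents these cyclic priorities.

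Starting from $(i,j)$, every optimal policy alternates between the two free projects for as long as both remain in core states. It thus makes at least $k$ switches with probability at least $3^{-k}$, for every $k$. In the classic problem, by contrast, the Gittins policy with ties resolved for the incumbent leaves each project at most once per state, since successive departures occur at strictly decreasing indices.

## 6. The Complexity of Acting Optimally

Instances are specified by their rewards and transition matrices, with rational entries written in binary.

**Theorem 2.** *Fix $\beta$, $c$ and $\phi$ as in Section 4. Consider instances in which one three-state project has penalty $(c,\phi)$ and all other projects are free.*

(a) *Deciding whether the optimal value at a given joint state is at least a given rational number is EXPTIME-complete.*

(b) *Finding an optimal action is EXPTIME-hard, even if that action is promised to be unique and to be one of two specified free projects.*

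*In particular, neither task can be performed in polynomial time.*

The proof needs one preliminary result.

**Lemma 6.** *Let $\mathcal L$ be a language in EXPTIME. From an input word one can construct, in polynomial time, a blocking game and a configuration with exactly two legal moves, each having a single outcome. The first move is safe if and only if the word belongs to $\mathcal L$, and the second is safe if and only if it does not.*

**Proof.** *Step 1: a Boolean loop.* EXPTIME equals alternating polynomial space [15]. Thus $\mathcal L$ and its complement are accepted by alternating polynomial-space machines. We may assume binary branching and, by adding a counter, that all branches halt. Combine the two machines by an initial existential choice, with bit 1 selecting $\mathcal L$ and bit 0 its complement.

Encode machine configurations as bit vectors $x$ of polynomial length, with $x_1=1$ marking rejection. A circuit constructible in polynomial time computes the next configuration $H(x,y,y')$. Existential steps use the bit $y$, universal steps use $y'$, and halting configurations stay fixed. Starting from the initial $x$, repeat the following loop.

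1. The scheduler assigns $y$, and the adversary assigns $y'$. The scheduler then assigns the bits of a vector $x'$ and one variable for each gate of the circuit.
2. Test clauses stating that the gate values are correct, that $x'=H(x,y,y')$, and that $x'_1=0$.
3. The scheduler assigns the bits of $x$.
4. Test clauses stating that $x=x'$.

Each variable is assigned once per pass, and we may assume that no clause contains a variable twice. After the first choice of $y$, the scheduler can pass all tests forever exactly when the selected machine accepts.

*Step 2: the graphs.* Each variable has a graph on $\{\bot,0,1\}$. For a scheduler's variable, the arcs are $\bot\to0\to1\to\bot$. For the adversary's variable, they are $\bot\to0\to\bot$ and $\bot\to1\to\bot$. Each clause has a two-cycle on $\{\text{open},\text{met}\}$.

One further graph, the *clock*, is a directed cycle following the loop. It has consecutive vertices $\text{set}_p,\text{read}_p,\text{clear}_p$ for the assignment of each variable $p$. It has consecutive vertices $\text{test}_C,\text{reset}_C$ for the test of each clause $C$.

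*Step 3: the blocking pairs.* Below, "may move only at" means that all other clock vertices block the vertex in question.

- Variable $p$ may move from $\bot$ only at $\text{set}_p$, and from 1 only at $\text{clear}_p$. It may move from 0 only at $\text{clear}_p$ or, if it belongs to the scheduler, at $\text{set}_p$.
- Clause $C$ may move from met only at $\text{reset}_C$. It may move from open only at vertices $\text{read}_p$ with $p$ occurring in $C$. Its open vertex is also blocked by every variable value that falsifies a literal of $C$.
- The clock is blocked at $\text{set}_p$ by the vertex $\bot$ of $p$, and at $\text{clear}_p$ by the vertices 0 and 1 of $p$. It is blocked at $\text{test}_C$ if $C$ is open, and at $\text{reset}_C$ if $C$ is met.

Initially the clock is at $\text{set}_y$, variable $y$ is at 0, and all other variables are at $\bot$. A clause from line 2 starts as met if it contains a literal of $x$ that is initially true. All other clauses start as open.

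*Step 4: correctness.* When the clock is at $\text{read}_p$, variable $p$ holds a fixed value chosen by its owner, and every other variable is at $\bot$. An open clause can then become met exactly when it contains the literal made true by that value.

Between the reset of a clause and its next test, each variable is read exactly once. So the scheduler can pass $\text{test}_C$ if and only if the latest assigned values satisfy $C$. The initialization gives the same conclusion on the first pass.

Between two clock moves, every other graph moves at most twice, so an infinite play must execute the loop forever. Conversely, the clock can always be unblocked except at a failed test. The scheduler therefore wins the game exactly when it can pass all tests forever.

At the initial configuration only variable $y$ and the clock can move. Moving the former commits to $y=1$, and moving the latter commits to $y=0$. These are the two required moves. □

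**Proof of Theorem 2.** There are at most exponentially many joint states. Solving (1) by linear programming therefore takes exponential time.

For hardness, apply Theorem 1 to the game of Lemma 6. Its initial configuration has exactly one safe move, and so is winning. By Theorem 1(b), that move is the unique optimal action. It reveals whether the word belongs to $\mathcal L$, which proves (b).

Let $s$ be the outcome of the first of the two legal moves. By Theorem 1(c), $V^*(s)\geqslant v(s)$ if and only if the word belongs to $\mathcal L$, which proves (a).

The last assertion follows because $\mathrm P\neq\mathrm{EXPTIME}$, by the time hierarchy theorem. □

## 7. Conclusions

The effect of a setup penalty is not confined to the project that carries it. It gives value to information about the other projects, and this can dictate their order of service in an arbitrary way. One three-state project with a one-period delay is enough to take the bandit problem from polynomial time to EXPTIME-completeness. Even with two projects and a common penalty, an optimal policy may have to leave a project before either of its indices is attained.

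These results concern exact optimality. The value differences in the reduction can be extremely small, so they are consistent with the near-optimality of the index policy observed in [7]. The reduction also uses the fact that penalties may differ across projects, and Theorem 2 makes no claim about a penalty common to all of them.

## References

1. Gittins, J.C.; Jones, D.M. A dynamic allocation index for the sequential design of experiments. In *Progress in Statistics*; North-Holland: Amsterdam, The Netherlands, 1974; pp. 241–266.
2. Weber, R. On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.* **1992**, *2*, 1024–1033.
3. Banks, J.S.; Sundaram, R.K. Switching costs and the Gittins index. *Econometrica* **1994**, *62*, 687–694.
4. Jun, T. A survey on the bandit problem with switching costs. *De Economist* **2004**, *152*, 513–541.
5. Asawa, M.; Teneketzis, D. Multi-armed bandits with switching penalties. *IEEE Trans. Automat. Control* **1996**, *41*, 328–348.
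6. Niño-Mora, J. A faster index algorithm and a computational study for bandits with switching costs. *INFORMS J. Comput.* **2008**, *20*, 255–269.
7. Niño-Mora, J. Fast two-stage computation of an index policy for multi-armed bandits with setup delays. *Mathematics* **2021**, *9*, 52.
8. Papadimitriou, C.H.; Tsitsiklis, J.N. The complexity of optimal queuing network control. *Math. Oper. Res.* **1999**, *24*, 293–305.
9. Guha, S.; Munagala, K. Multi-armed bandits with metric switching costs. In Proceedings of ICALP, 2009.
10. Li, J.; Liu, D. Multi-token Markov game with switching costs. *arXiv* **2021**, arXiv:2107.05822.
11. Whittle, P. Multi-armed bandits and the Gittins index. *J. R. Statist. Soc. Ser. B* **1980**, *42*, 143–149.
12. Fu, H.; Li, J.; Liu, D. Pandora box problem with nonobligatory inspection: Hardness and approximation scheme. In Proceedings of STOC, 2023.
13. Chawla, S.; Christou, D.; Harlev, A.; Scully, Z. Combinatorial selection with costly information. *arXiv* **2024**, arXiv:2412.03860.
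14. Littman, M.L. Probabilistic propositional planning: Representations and complexity. In Proceedings of AAAI, 1997.
15. Chandra, A.K.; Kozen, D.C.; Stockmeyer, L.J. Alternation. *J. ACM* **1981**, *28*, 114–133.
16. Stockmeyer, L.J.; Chandra, A.K. Provably difficult combinatorial games. *SIAM J. Comput.* **1979**, *8*, 151–174.
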